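# Data-driven urn sizes with exactly known distributions for tracking multiple abilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Urnings algorithm gives ratings a known distribution if the abilities are stable and the urn sizes are fixed in advance. We show that a learner's urn can take its size from the responses it contains without losing an exactly known distribution. The setting is the multidimensional logistic model with known integer weights, stable items, a known item selection rule, and abilities that change arbitrarily between sessions. Items are either calibrated or tracked by urns that start in their invariant distribution. For each learner we derive the conditional distribution of the urning given the selected size. If ability was constant over the responses in the urn, this is the same compound binomial type of distribution as for a fixed size. Two further results hold when items are not repeated and are selected without using the tracked responses. First, for one dimension with unit weights, the usual exact confidence limits remain valid under arbitrary development, as limits for the highest and lowest ability represented in the urn. Second, for bounded parameters and regular designs in any dimension, an explicit rule adapts to the unknown speed of development and comes arbitrarily close to the best leading constant attainable by any estimator after a stable period of unknown length. The method stores the learner's responses and takes time polynomial in the urn size.

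## 1. Introduction

An adaptive learning system has to report what a learner can do now, and how certain that report is. Old responses increase the precision of a rating, but they describe an ability that the learner may have outgrown. How much of the past to use depends on the speed of learning, which is unknown and differs between learners.

In the Elo system (Elo, 1978) this choice is made through the step size. Recent work describes how the step size affects variance and convergence (Szczecinski, 2026) and bounds the tracking error under drift (Zanetti, 2026). The Urnings algorithm (Bolsinova, Maris, et al., 2022) replaces the step size with an urn size and provides an exact invariant distribution. Bolsinova, Brinkhuis, et al. (2022) extended it to items that measure several abilities. They ended by asking for a mechanism that changes the urn size in response to the learner's behaviour. Gergely et al. (2023) proposed such a mechanism and studied it by simulation.

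The difficulty is that adaptation and exactness interfere. If an urn is made small because its responses look unusual, then small urns contain unusual responses, and the fixed-size distribution no longer applies. Moreover, an invariant distribution describes a learner who is not developing, whereas adaptation matters most for one who is.

General statistical methods address the two requirements separately. Window selection methods adapt to unknown change (Bifet & Gavaldà, 2007; Lepski, 1990; Mazzetto & Upfal, 2023; Spokoiny, 2009), but they do not give the exact distribution of the selected estimate. Data splitting (Cox, 1975) preserves the distribution by withholding responses from the estimate. Conditioning on the selection event (Fithian et al., 2014) gives exact inference from a truncated distribution, which can be much less informative.

In this paper every response in the urn is used both for choosing the size and for the rating, and no truncation occurs. Under the assumptions given in Section 2, we prove four results:

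1. Stable items can be tracked by urns that remain exactly binomial while learners develop (Theorem 1).
2. A learner's urning has an explicit distribution given its data-driven size, for every trajectory of the abilities (Theorem 2).
3. In bounded, regular designs that do not depend on the tracked responses, one such rule adapts to unknown development (Theorem 3).
4. The leading constant of this rule is essentially unimprovable, even for estimators with no exactness property (Theorem 4).

Several ingredients are classical. A stopping rule based on normal residuals does not disturb the sample mean (Basu, 1955; Robbins, 1959), and Cai et al. (2013) used a related independence for bandwidth selection in Gaussian regression. Our residuals are conditional probability integral transforms (O'Reilly & Quesenberry, 1973; Rosenblatt, 1952), randomized as in conformal prediction (Vovk et al., 2005). For binary responses, however, the usual statistics for detecting change are not independent of the total score. The new step is to reconstruct from the residuals the responses belonging to *every* possible score, and to test them all. The reconstruction yields the distribution under changing ability, and the additional tests cost nothing in the leading constant.

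## 2. Methods

### 2.1. Model

Let $\sigma(u)=1/(1+e^{-u})$. A learner with ability vector $\theta\in\mathbb R^M$ answers item $j$ correctly with probability

$$\Pr(X_j=1)=\sigma(w_j\cdot\theta-b_j),\tag{1}$$

independently across responses. The integer weight vectors $w_j$ are known, and the intercepts $b_j$ are constant over time. This is the model of Bolsinova, Brinkhuis, et al. (2022), with $b_j$ equal to the item difficulty times the sum of the weights.

Responses arrive in sessions. In a session one learner answers a set $A$ of distinct items, chosen at its start. Ability is constant within a session. Across sessions the abilities form arbitrary fixed sequences, so no learning model is assumed.

### 2.2. Item urns under developing abilities

The multidimensional Urnings algorithm first adds balls representing a response and then removes randomly drawn balls. Learners and items exchange balls, so development of the learners disturbs the item urns. We keep the two steps but let items exchange balls only with each other, using the conditioning principle of Rasch (1960).

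Item $j$ has an urn with $N_j$ balls, of which $R_j$ are green. After a session with response pattern $X$, the urns are updated as follows.

*Step 1.* Set $R_j^*=R_j+1-X_j$ for $j\in A$.

*Step 2.* Among the patterns $y\in\{0,1\}^A$ with $\sum_jw_jy_j=\sum_jw_jX_j$, draw a pattern $Y$ with probability proportional to

$$\prod_{j\in A}\binom{N_j}{R_j^*-1+y_j},\tag{2}$$

and set the new urning to $R_j^*-1+Y_j$.

The pattern $Y$ has the same weighted score as $X$ and is stored in its place. The *record* consists of all selected items and stored responses. Items are selected by a known, possibly randomized, rule that may use the record but not the item urns.

**Theorem 1.** *Suppose that initially the $R_j$ are independent and $\mathrm{Binomial}(N_j,\sigma(b_j))$. Then, whatever the abilities, after every session they have the same distribution and are independent of the record. The record is distributed as if the stored responses had been generated by equation (1).*

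The proof is in Appendix A. We assume this initial distribution from now on.

The distribution can also be approached from other starting values. Suppose that reference items with known intercepts have their urns redrawn after each session. Suppose also that abilities are bounded and that a repeated cycle of item sets connects all urn configurations. Every possible move, including staying put, then has probability bounded below, so Doeblin's condition gives geometric convergence.

### 2.3. Removing the item parameters

Fix a learner and a time at which a rating is required. Number the learner's stored responses **backwards**, so that $Y_1$ is the latest and $Y_T$ the earliest. Let $j_k$, $w_k$ and $\theta_k$ be the item, weight vector and ability belonging to $Y_k$. The current ability is $\theta_1$.

Without changing the item urns, compute

$$R_j^+=R_j+\sum_{k:j_k=j}(1-Y_k).$$

From here on, all probabilities are conditional on these totals, on all selected items, and on the stored responses of other learners. By Theorem 1, the intercept $b_j$ enters the joint distribution of urnings and responses only through a factor determined by these quantities. Therefore

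$$\Pr(Y=y)\propto h(y)\exp\Big(\sum_{k=1}^Ty_k\,w_k\cdot\theta_k\Big),\tag{3}$$

where $h(y)$ is the product of the item selection probabilities and of

$$\prod_j\binom{N_j}{R_j^+-\sum_{k:j_k=j}(1-y_k)}.$$

The function $h$ is known, so the uncertainty about the items has been accounted for exactly. This is an urn version of the conditioning used for measurement error by Stefanski and Carroll (1987).

We call the design *independent* if the learner meets no item twice and the selection probabilities do not depend on $Y_1,\dots,Y_T$. Items may still be matched to the learner using other information. In an independent design, equation (3) says that the $Y_k$ are independent with success probabilities $p_k(\theta_k)$, where

$$p_k(\vartheta)=\sigma(w_k\cdot\vartheta-\beta_k),\qquad \beta_k=\log\frac{R_{j_k}^+}{N_{j_k}+1-R_{j_k}^+}.\tag{4}$$

Responses with infinite or extreme $\beta_k$ can be conditioned on and omitted. For calibrated items, no item urns are needed: one uses the observed responses and $\beta_k=b_{j_k}$.

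### 2.4. Data-driven urn sizes

The learner's *urn of size $n$* holds the latest $n$ responses. Its urning is the vector

$$S_n=\sum_{k\le n}w_kY_k,$$

which counts the green balls in each dimension. Let $H_n(s)$ be the sum of $h$ over all $(y_1,\dots,y_n)$ with score $s$, with the older responses held at their observed values. If $n$ is fixed and $\theta_1=\dots=\theta_n=\theta$, the distribution of $S_n$ given the older responses is

$$f_{n,\theta}(s)\propto H_n(s)\,e^{\theta\cdot s}.\tag{5}$$

In an independent design this is the compound binomial score distribution of a test with $n$ known items.

Let $\Pr_0$ denote equation (3) with all abilities equal to zero, and define

$$q_k(s)=\Pr\nolimits_0(Y_k=1\mid S_k=s,\ Y_{k+1},\dots,Y_T).$$

In an independent design, $q_k(s)=e^{-\beta_k}H_{k-1}(s-w_k)/H_k(s)$ when $H_k$ is normalized to be the coefficient sequence of $\prod_{l\le k}(1+e^{-\beta_l}z^{w_l})$. It then does not involve the older responses.

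The *residual* $U_k$ is drawn uniformly from $[0,q_k(S_k)]$ if $Y_k=1$, and from $(q_k(S_k),1]$ otherwise. Given $U_1,\dots,U_n$, each attainable score $s$ determines a *reconstructed pattern*. Start from $s_n=s$ and compute, for $k=n,\dots,1$,

$$y_k(s)=\mathbf 1\{U_k\le q_k(s_k)\},\qquad s_{k-1}=s_k-w_ky_k(s).\tag{6}$$

Where $q_k$ involves responses $k+1,\dots,n$, their reconstructed values are used. The choice $s=S_n$ returns the stored responses.

A *residual rule* is an urn size $\nu\le T$ such that the event $\{\nu=n\}$ is determined by $U_1,\dots,U_n$.

**Theorem 2.** *Let $\nu$ be a residual rule and let the abilities be arbitrary. Given $\nu=n$, the residuals $U_1,\dots,U_n$ and the older responses,*

$$\Pr(S_n=s)\propto H_n(s)\exp\Big(\sum_{k\le n}y_k(s)\,w_k\cdot\theta_k\Big).\tag{7}$$

*(a) If $\theta_1=\dots=\theta_n=\theta$, this distribution is exactly $f_{n,\theta}$.*

*(b) Suppose that the design is independent, $M=1$ and all weights equal 1. Let $\theta^-=\min_{k\le n}\theta_k$ and $\theta^+=\max_{k\le n}\theta_k$. Then the distribution lies between $f_{n,\theta^-}$ and $f_{n,\theta^+}$ in likelihood ratio order. Hence the exact one-sided level $1-\alpha$ confidence limits $\theta_L$ and $\theta_U$, computed from equation (5) as if $n$ were fixed, satisfy*

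$$\Pr(\theta_L>\theta^+\mid\nu=n)\le\alpha,\qquad \Pr(\theta_U<\theta^-\mid\nu=n)\le\alpha.$$

The proof is in Appendix B. The theorem needs no burn-in for the learner and places no condition on the development of other learners. In case (b), if ability never decreases, then $\theta^+=\theta_1$. Thus $\theta_L$ is a valid lower limit for the current ability, whatever the shape of the learning curve.

### 2.5. A rule for the urn size

For the remaining results we assume the following, with $|\cdot|$ the Euclidean norm.

**Condition R.** The design is independent. For a known $B$, all $|\theta_k|$, $|w_k|$ and $|\beta_k|$ are at most $B$. For some $d$, any $d$ consecutive weight vectors generate $\mathbb Z^M$ as a group.

The condition does not require a unidimensional item for every ability. For example, the weights $(1,0,0)$, $(0,1,0)$ and $(1,0,1)$ in the Math Garden application of Bolsinova, Brinkhuis, et al. (2022) generate $\mathbb Z^3$.

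Write

$$\mu_n(\vartheta)=\sum_{k\le n}w_kp_k(\vartheta),\qquad I_n(\vartheta)=\sum_{k\le n}w_kw_k^\top p_k(\vartheta)\big(1-p_k(\vartheta)\big).$$

Let $t_n(s)=\mu_n^{-1}(s)$ be the maximum likelihood estimate for score $s$, when it exists. Put $\|x\|_I=(x^\top Ix)^{1/2}$ and $L(m)=\log\log(m+16)$. Choose $\varepsilon\in(0,1]$ and a minimum size $n_0$, and set

$$\lambda(m,n)=\begin{cases}m^{-1/6},&n-m\le\sqrt m,\\[2pt] \sqrt{(2+\varepsilon)L(m)},&n-m>\sqrt m.\end{cases}$$

For $n=n_0+1,\dots,T$, perform two steps.

*Step 1.* For every attainable $s$ with $|t_n(s)|\le B+1$, compute the partial scores $s_m$ in equation (6).

*Step 2.* Raise an alarm if, for one of these $s$ and some $n_0\le m<n$, either $t_m(s_m)$ does not exist or

$$\|t_m(s_m)-t_n(s)\|_{I_m(t_n(s))}>\lambda(m,n).\tag{8}$$

The urn size $\nu$ is the first $n$ with an alarm, or $T$ if there is none. The rating is $\hat\theta=t_\nu(S_\nu)$ if this exists and has norm at most $B+1$, and zero otherwise.

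Equation (8) is a comparison of Lepski's type, with two modifications. It is applied to all reconstructed patterns, and the response that triggers the alarm stays in the urn. Together they make $\nu$ a residual rule, so Theorem 2 applies.

### 2.6. Accuracy

Let $D_m=\max_{k\le m}|\theta_k-\theta_1|$ be the amount of development over the latest $m$ responses.

**Theorem 3.** *Assume Condition R, and fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. There are $n_0$ and $C$, depending only on $M,B,d,\varepsilon,\delta$, such that for every $T$ and every trajectory, each of the following holds with probability at least $1-\delta$.*

*(a) Arbitrary development:*

$$|\hat\theta-\theta_1|\le C\min_{m\le T}\Big(D_m+\sqrt{L(m)/m}\Big).$$

*(b) A stable period of unknown length: if $D_m=0$ for a given $m\ge n_0$, then $\nu\ge m$ and*

$$\|\hat\theta-\theta_1\|_{I_m(\theta_1)}\le\sqrt{(2+2\varepsilon)L(m)}.$$

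*(c) A clear change: if, in addition, the $\lfloor\sqrt m\rfloor$ responses preceding that period share an ability $\theta'$ with $|\theta'-\theta_1|\ge m^{-1/8}$, then $m\le\nu\le m+\sqrt m$ and*

$$\|\hat\theta-t_m(S_m)\|_{I_m(\theta_1)}\le2m^{-1/6}.$$

In (c), the rating differs by a vanishing fraction of a standard error from the maximum likelihood estimate that knows when the change occurred. The next theorem shows that the factor $2L(m)$ in (b) is needed even without exactness.

**Theorem 4.** *Fix an infinite sequence $(w_k,\beta_k)$ as in Condition R, together with $\varepsilon\in(0,1]$, $\delta<1/2$ and any $n_0$. For all sufficiently large $T$ and every, possibly randomized, estimator $\tilde\theta$, there are $m\in[n_0,T]$ and a trajectory bounded by $B$ with $D_m=0$ such that*

$$\Pr\Big(\|\tilde\theta-\theta_1\|_{I_m(\theta_1)}>\sqrt{(2-\varepsilon)L(m)}\Big)>\delta.$$

The proofs are in Appendices C and D. Theorem 4 uses the standard multiscale mixture argument (cf. Armstrong, 2015; Dümbgen & Spokoiny, 2001). What is new is that a rule satisfying Theorem 2 matches this bound.

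## 3. Illustration

The following examples are calculations, not simulations.

### 3.1. Part 1: Unchanging abilities

Take one dimension, unit weights, $\beta_k=0$ and success probability $\pi$. A naive rule stops at $n=2$ if the learner seems to have improved, that is, if $(Y_1,Y_2)=(1,0)$. Given that it stops, the urning equals 1 whatever the ability.

Now stop if $U_2>1/2$. Since $q_2(0)=0$, $q_2(1)=1/2$ and $q_2(2)=1$, this rule still always stops for $(1,0)$ and never for $(0,1)$. It also stops half the time for $(0,0)$ and $(1,1)$. The probabilities of stopping with urning 0, 1 and 2 are

$$\tfrac12(1-\pi)^2,\qquad \pi(1-\pi),\qquad \tfrac12\pi^2.$$

The conditional distribution is therefore $\mathrm{Binomial}(2,\pi)$.

### 3.2. Part 2: Changing abilities

If the two responses have success probabilities $\pi_k=\sigma(\theta_k)$, the three probabilities become

$$\tfrac12(1-\pi_1)(1-\pi_2),\qquad \pi_1(1-\pi_2),\qquad \tfrac12\pi_1\pi_2.$$

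Their successive ratios are $2e^{\theta_1}$ and $\frac12e^{\theta_2}$. These are the binomial ratios, each evaluated at an ability that the learner actually had. This is the mechanism behind Theorem 2(b).

For a longer example under Condition R, let the abilities move by at most a small amount $v$ per response, so that $D_m\le vm$. Once the history is long enough, Theorem 3(a) gives an error of order $(v\log\log(1/v))^{1/3}$, without knowledge of $v$. The same rule handles sudden insights and plateaus through parts (b) and (c).

## 4. Discussion

Choosing the urn size from the data is compatible with an exactly known distribution. Under Condition R it is also compatible with accuracy whose leading constant, after a stable period, is arbitrarily close to optimal. For one dimension with unit weights and an independent design, the confidence limits keep a finite-sample interpretation while the learner develops.

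The construction does not retain everything that makes Urnings attractive. The item update is local, but the learner's responses must be stored. In an independent design a rating takes time polynomial in $\nu$ for fixed $M$, rather than constant time. For general selection rules, computing the residuals may be much more expensive.

Theorem 2 allows any known selection rule based on the record, but Theorem 3 is proved only for independent designs. Conditioning on adaptively selected items can remove information, and we have no optimality result for that case. The theorems concern one learner at a time, so they do not give independence between learners who share uncalibrated items. Abilities that are measured jointly also share one urn size.

Finally, Theorem 3 is asymptotic in character, and the $n_0$ in its proof may be very large. Theorem 2 holds for every choice of $n_0$ and of the thresholds. These can therefore be tuned in advance by simulation without affecting exactness.

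## Appendix A: Proof of Theorem 1

Suppose the statement holds before a session, and condition on the record and on $A$. The urnings $R$ and the responses $X$ are then independent. For the items in $A$, their joint probability is proportional to

$$\prod_{j\in A}\binom{N_j}{r_j}e^{b_j(r_j-x_j)}\cdot\exp\Big(\theta\cdot\sum_jw_jx_j\Big).$$

Since $r_j-x_j=r_j^*-1$, the distribution of $X$ given $R^*$ and the weighted score is the one in equation (2). Step 2 therefore redraws $X$ from its own conditional distribution. Hence the new urnings and $Y$ have the same joint distribution as $R$ and $X$. The urns outside $A$ are independent of these and unchanged. Induction over sessions completes the proof. ∎

## Appendix B: Proof of Theorem 2

Fix $n$ and condition on $Y_{n+1},\dots,Y_T$. Under $\Pr_0$, condition also on $S_n$ and reveal the pairs $(Y_k,U_k)$ in the order $k=n,\dots,1$.

Before step $k$, both $S_k$ and all older responses are known. Given these, the residuals already revealed carry no further information about $Y_1,\dots,Y_k$. Thus $Y_k=1$ with probability $q_k(S_k)$, and $U_k$ is uniform on $[0,1]$. It follows that under $\Pr_0$ the residuals $U_1,\dots,U_n$ are independent, uniform, and independent of $S_n$. The distribution of $S_n$ is proportional to $H_n$.

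The residuals are drawn from the responses by a mechanism that does not involve the abilities. By equation (3), the density of the actual distribution with respect to $\Pr_0$ is therefore proportional to $\exp(\sum_{k\le n}Y_kw_k\cdot\theta_k)$. Substituting $Y_k=y_k(S_n)$ gives equation (7) conditionally on the residuals. These determine the event $\{\nu=n\}$, so conditioning on it changes nothing.

(a) For constant ability the exponent equals $\theta\cdot s$. The density then depends only on $S_n$, so the residuals also remain independent and uniform. We use this in Appendix C.

(b) Here $H_k(s)$ is the $s$th elementary symmetric function of $e^{-\beta_1},\dots,e^{-\beta_k}$. By Newton's inequalities it is log-concave in $s$. Hence

$$\frac{q_k(s)}{1-q_k(s)}=e^{-\beta_k}\frac{H_{k-1}(s-1)}{H_{k-1}(s)}$$

is non-decreasing in $s$.

Compare the reconstructions from $s$ and $s+1$. While their partial scores differ by one, $y_k(s+1)\ge y_k(s)$. At the first strict inequality the partial scores merge, and they agree from then on. Both end at zero, so the patterns differ in exactly one position $\kappa$. Equation (7) gives

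$$\frac{\Pr(S_n=s+1)}{\Pr(S_n=s)}=\frac{H_n(s+1)}{H_n(s)}\,e^{\theta_\kappa}.$$

As $\theta^-\le\theta_\kappa\le\theta^+$, this proves the likelihood ratio ordering, which implies stochastic ordering.

The lower limit is $\theta_L=\inf\{\theta:\sum_{s\ge S_n}f_{n,\theta}(s)>\alpha\}$. If $\theta_L>\theta^+$, then $S_n$ lies in an upper tail of probability at most $\alpha$ under $f_{n,\theta^+}$. By the ordering, this tail has probability at most $\alpha$ under equation (7). The upper limit is treated symmetrically. ∎

## Appendix C: Proof of Theorem 3

Let $\mathcal B_r=\{\vartheta:|\vartheta|\le B+r\}$. By Condition R, for $k\ge d$ the eigenvalues of $I_k$ lie between $ck$ and $Ck$ on $\mathcal B_4$. The derivatives of $I_k$ are $O(k)$ there.

We repeatedly apply, coordinate by coordinate, the inequality of Freedman (1975). If a martingale $Z$ starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then

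$$\Pr\big(\max_k|Z_k|\ge x\big)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).\tag{9}$$

**Lemma 1.** *For large $k$, uniformly in $\vartheta\in\mathcal B_3$:*

*(i) If $z=s-\mu_k(\vartheta)$ satisfies $|z|\le c_0k$, for a small constant $c_0$, then $t_k(s)$ exists and equals $\vartheta+I_k(\vartheta)^{-1}z+O(|z|^2/k^2)$.*

*(ii) If $s\in\mathbb Z^M$ and $t_k(s)=\vartheta$, then $q_k(s)=p_k(\vartheta)+O(1/k)$.*

*Proof.* Part (i) is the inverse function theorem for the injective map $\mu_k/k$.

For (ii), let $g$ be the probability function of $S_{k-1}$ under constant ability $\vartheta$, and write $p=p_k(\vartheta)$. By sufficiency,

$$q_k(s)=\frac{p\,g(s-w_k)}{p\,g(s-w_k)+(1-p)\,g(s)}.\tag{10}$$

Let $\phi$ be the characteristic function of $S_{k-1}-\mu_{k-1}(\vartheta)$. Any $d$ consecutive weights generate $\mathbb Z^M$, and there are finitely many possible such blocks. So each block satisfies $\sum(1-\cos(u\cdot w_l))\ge c|u|^2$ on $[-\pi,\pi]^M$. It follows that $|\phi(u)|\le e^{-ck|u|^2}$ on this cube. Near zero, $|\phi(u)|\ge e^{-Ck|u|^2}$ and $\arg\phi(u)=O(k|u|^3)$.

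For integer $x$ within $O(1)$ of $\mu_{k-1}(\vartheta)$, taking real parts in the Fourier inversion formula gives

$$(2\pi)^Mg(x)=\int|\phi(u)|\big(1+O(|u|^2+k^2|u|^6)\big)du=\big(1+O(1/k)\big)\int|\phi(u)|\,du.$$

Both $s$ and $s-w_k$ are such points, so equation (10) proves (ii). ∎

Fix an integer $K\ge2$. Call a pair $(l,n)$ with $l<n\le Kl$ *bad* if some reconstruction, started at $n$ from a score $s$ with $t_n(s)\in\mathcal B_2$, has one of these properties:

- $t_l(s_l)$ does not exist;
- $\|t_l(s_l)-t_n(s)\|_{I_l(t_n(s))}>\sqrt{(2+\varepsilon/2)L(l)}$;
- this norm exceeds $l^{-1/6}$, and $n-l\le\sqrt l$.

**Lemma 2.** *Let $U_1,\dots,U_{n'}$ be independent and uniform. For large $m$, uniformly in $n'$, the probability of a bad pair with $m\le l<2m$ and $n\le n'$ is at most $(\log m)^{-1-\varepsilon/10}$.*

*Proof.* All indices below lie between $m$ and $\min(2Km,n')$, and constants may depend on $K$.

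*Linearization.* Fix $n$ and $s$, and write $\vartheta_k=t_k(s_k)$. Equation (6) gives

$$s_{k-1}-\mu_{k-1}(\vartheta_k)=-w_k\big(y_k(s)-p_k(\vartheta_k)\big).$$

By Lemma 1, as long as $\vartheta_k\in\mathcal B_3$,

$$\vartheta_{k-1}=\vartheta_k-I_k(\vartheta_k)^{-1}w_k\big(\mathbf 1\{U_k\le q_k(s_k)\}-q_k(s_k)\big)+O(m^{-2}).\tag{11}$$

For decreasing $k$, the middle terms are martingale increments of size $O(1/m)$. Apply inequality (9) to the martingale stopped on leaving $\mathcal B_3$. Except with probability $O(\exp(-cm^{1/10}))$, all $\vartheta_l$ exist and

$$|\vartheta_l-\vartheta_n|\le m^{-2/5},\qquad\text{with }|\vartheta_l-\vartheta_n|\le m^{-7/10}\text{ if }n-l\le\sqrt l.$$

The second bound is $O(m^{-1/5})$ in the $I_l$-norm. There are only $O(m^{M+1})$ choices of $(n,s)$, so the first and third kinds of badness have negligible probability.

*Reduction to a fine net.* Define the independent centred variables

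$$\xi_k(\vartheta)=I_k(\vartheta)^{-1}w_k\big(\mathbf 1\{U_k\le p_k(\vartheta)\}-p_k(\vartheta)\big).$$

They satisfy $E|\xi_k(\vartheta)-\xi_k(\vartheta')|^2\le C|\vartheta-\vartheta'|/m^2$.

Take a net of $\mathcal B_2$ with mesh $(\log m)^{-2}$ and $O((\log m)^{2M})$ points, and let $\vartheta'$ be its point nearest to $\vartheta_n$. While $|\vartheta_k-\vartheta_n|\le m^{-2/5}$, the difference between the increment in equation (11) and $\xi_k(\vartheta')$ has conditional variance $O(m^{-2}(\log m)^{-2})$. By inequality (9), except with probability $O(\exp(-c\log^2m))$,

$$\vartheta_n-\vartheta_l=\sum_{k=l+1}^n\xi_k(\vartheta')+O(m^{-1/2})\quad\text{for all }l.\tag{12}$$

This probability also survives the union over $(n,s)$.

*Reduction to boundedly many sums.* Fix a small $\rho>0$. Replace $\vartheta'$ by the nearest point $\vartheta''$ of a $\rho$-net. Then round $l$ up and $n$ down to multiples $l''$ and $n''$ of $\lceil\rho m\rceil$, taking the sum to be empty if $l''\ge n''$.

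Each replacement changes the sum in equation (12) by increments of martingales with total variance $O(\rho/m)$. There are $O((\log m)^{2M})$ such martingales. By inequality (9), except with probability $O((\log m)^{-2})$, all changes are at most $C\sqrt{\rho L(m)/m}$. Here $C$ does not depend on $\rho$.

*The remaining sums.* Their number is bounded in terms of $\rho$ and $K$. With all matrices evaluated at $\vartheta''$, the covariance matrix of $\sum_{k=l''+1}^{n''}\xi_k(\vartheta'')$ is

$$\sum_kI_k^{-1}(I_k-I_{k-1})I_k^{-1}\preceq\sum_k\big(I_{k-1}^{-1}-I_k^{-1}\big)\preceq I_{l''}^{-1}.$$

After multiplication by $I_{l''}^{1/2}$, each projection on a unit vector has variance at most 1 and increments $O(m^{-1/2})$. By inequality (9), it exceeds $\sqrt{(2+\varepsilon/4)L(m)}$ with probability at most $(\log m)^{-1-\varepsilon/8+o(1)}$. Take a union over the sums and over a $\rho$-net of unit vectors.

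Since $I_l(\vartheta_n)\preceq(1+C\rho)I_{l''}(\vartheta'')$, outside all the exceptional events

$$\|\vartheta_l-\vartheta_n\|_{I_l(\vartheta_n)}\le(1+C\rho)\sqrt{(2+\varepsilon/4)L(m)}+C\sqrt{\rho L(m)}+C.$$

For small $\rho$ and then large $m$, this is below $\sqrt{(2+\varepsilon/2)L(l)}$. ∎

We now prove the theorem. The constants are chosen in the order $K$, $c_1$, $n_0$, and $o(1)$ refers to $n_0\to\infty$.

Let $m_*$ be the largest $m\le T$ with $D_m^2\le c_1L(m)/m$. It exists because $D_1=0$. As $D_m$ increases and $L(m)/m$ decreases, the same inequality holds for every $m\le m_*$. For $m>m_*$ we have $D_m\ge D_{m_*+1}\ge c\sqrt{L(m_*)/m_*}$. Consequently,

$$\sqrt{L(m_*)/m_*}\le C\min_{m\le T}\Big(D_m+\sqrt{L(m)/m}\Big).\tag{13}$$

If $m_*<n_0$, part (a) follows because $\hat\theta$ is bounded, and (b) and (c) do not apply. Assume therefore that $m_*\ge n_0$.

*Step 1: Bad pairs are unlikely up to $m_*$.* Let $E_m$ be the event in Lemma 2 with $n'=\min(2Km,m_*)$. It depends only on the first $n'$ responses and residuals. Let $Q$ be their distribution under constant ability $\theta_1$. By Appendix B, Lemma 2 applies under $Q$.

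Let $\Lambda$ be the likelihood ratio of the actual distribution to $Q$. For fixed $r>1$, each response contributes a factor $1+O(|\theta_k-\theta_1|^2)$ to $E_Q\Lambda^r$. Hence

$$E_Q\Lambda^r\le\exp(C_rn'D_{n'}^2)\le\exp(C_rc_1L(n')).$$

Hölder's inequality gives $\Pr(E_m)\le Q(E_m)^{1-1/r}(E_Q\Lambda^r)^{1/r}$. Taking $r$ large and then $c_1$ small makes this $O((\log m)^{-1-\varepsilon/20})$. The sum over $m=2^in_0$, $i\ge0$, tends to zero as $n_0\to\infty$. So with probability at least $1-\delta/3$ there is no bad pair with $n_0\le l<n\le m_*$.

*Step 2: Without bad pairs there is no alarm up to $m_*$.* Consider a reconstruction started at $n\le m_*$ with $\vartheta_n\in\mathcal B_1$, and let $n_0\le l<n$. If $n\le Kl$, the pair causes no alarm because it is not bad.

Otherwise, divide the interval from $l$ to $n$ at the points $Kl,K^2l,\dots$. The part of a reconstruction below any of these points is itself a reconstruction. Working down from $n$, the piece with lower end $K^il$ changes the estimate by at most $C\sqrt{L(K^il)/(K^il)}$. These changes sum to $o(1)$, so every piece does start in $\mathcal B_2$. Using $L(K^il)\le(1+i\log K)L(l)$, we obtain

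$$\|\vartheta_l-\vartheta_n\|_{I_l(\vartheta_n)}\le\sqrt{L(l)}\,\Big((1+o(1))\sqrt{2+\varepsilon/2}+C\sum_{i\ge1}\sqrt{(1+i\log K)/K^i}\Big).$$

Here $C$ does not depend on $K$. For large $K$ the right side is below $\sqrt{(2+\varepsilon)L(l)}$. Thus $\nu\ge m_*$.

*Step 3: The error at the selected size.* Fix $m\in[n_0,m_*]$. By Chebyshev's inequality and Lemma 1(i), with probability at least $1-\delta/3$,

$$|t_m(S_m)-\theta_1|\le C\big(D_m+(\delta m)^{-1/2}\big)=o(1).\tag{14}$$

In particular $t_m(S_m)\in\mathcal B_{1/2}$.

Suppose that $m\le n<\nu$ and $t_n(S_n)\in\mathcal B_{1/2}$. By Lemma 1(i), $t_{n+1}(S_{n+1})$ exists, differs from $t_n(S_n)$ by $O(1/n)$, and lies in $\mathcal B_1$. The stored pattern is therefore among those tested at $n+1$. If $n+1<\nu$, it passes the test. Its estimate is then within $o(1)$ of $t_m(S_m)$ and again lies in $\mathcal B_{1/2}$.

By induction, the estimate at $\nu$ exists and lies in $\mathcal B_1$. If $\nu>m+1$, the test passed at $\nu-1$, together with one further step, gives

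$$\|\hat\theta-t_m(S_m)\|_{I_m(\theta_1)}\le(1+o(1))\,\lambda(m,\nu-1)+O(m^{-1/2}).\tag{15}$$

If $\nu\le m+1$, the last term alone is a bound.

Part (a) follows from equations (13)–(15) with $m=m_*$.

In part (b), $D_m=0$ implies $m\le m_*$. Equations (14) and (15) bound the error by $(1+o(1))\sqrt{(2+\varepsilon)L(m)}+C\delta^{-1/2}$, which suffices for large $n_0$.

For part (c), put $n=m+\lfloor\sqrt m\rfloor$. Then

$$S_n-\mu_n(t_m(S_m))=\sum_{k=m+1}^nw_k\big(Y_k-p_k(t_m(S_m))\big).$$

By Condition R, the difference between $\theta'$ and $\theta_1$ contributes a vector of length at least $cm^{3/8}$. By equation (14) and Chebyshev's inequality, the rest is $O(\delta^{-1/2}m^{1/4})$, except with further probability $\delta/3$. Lemma 1(i) shows that $t_n(S_n)$ lies in $\mathcal B_1$, at $I_m$-distance at least $cm^{-1/8}>m^{-1/6}$ from $t_m(S_m)$. Hence $\nu\le n$, and equation (15) applies with the threshold $m^{-1/6}$. ∎

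## Appendix D: Proof of Theorem 4

For an integer $r$, put $a=\lceil\log^4r\rceil$. Take the largest $r$ with $a^{3r}\le T$, so that $r\to\infty$ with $T$. Let $m_i=a^{r+i}$ for $i=1,\dots,r$. Then $L(m_i)=(1+o(1))\log r$ uniformly in $i$.

Let $P_0$ correspond to constant ability zero. Under $P_i$, let the ability be $h_ie_1$ for the latest $m_i$ responses and zero before them. Here $e_1$ is the first unit vector, and $h_i>0$ is defined by

$$\|h_ie_1\|^2_{I_{m_i}(0)}=(2-\varepsilon/2)\log r.$$

Thus $h_i$ has order $\sqrt{(\log r)/m_i}$.

Let $\Lambda_i=dP_i/dP_0$. Under $P_i$, the variable $\log\Lambda_i$ has mean $(1-\varepsilon/4+o(1))\log r$ and variance $O(\log r)$. The truncated ratios $\tilde\Lambda_i=\Lambda_i\mathbf 1\{\Lambda_i\le r^{1-\varepsilon/8}\}$ therefore satisfy, uniformly in $i$,

$$E_0\tilde\Lambda_i\to1,\qquad E_0\tilde\Lambda_i^2\le r^{1-\varepsilon/8}.$$

For $i<j$, each of the latest $m_i$ responses contributes a factor $1+O(h_ih_j)$ to $E_0\Lambda_i\Lambda_j$, and every other response contributes 1. Hence

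$$E_0\tilde\Lambda_i\tilde\Lambda_j\le\exp(Cm_ih_ih_j)\le\exp\big(Ca^{-1/2}\log r\big)\to1.$$

It follows that $r^{-1}\sum_i\tilde\Lambda_i\to1$ in $L^2(P_0)$. So, uniformly over events $G$,

$$\frac1r\sum_iP_i(G)\ge P_0(G)-o(1).\tag{16}$$

Suppose that an estimator met the bound $\sqrt{(2-\varepsilon)L(m)}$ with probability at least $1-\delta$ in every case. Taking $m=T$ under $P_0$ shows that, for a suitable $C$, the event

$$G=\Big\{|\tilde\theta|\le C\sqrt{L(T)/T}\Big\}$$

has $P_0(G)\ge1-\delta$.

On $G$ we have $|\tilde\theta|=o(h_i)$, uniformly in $i$. The squared standardized error under $P_i$ is then $(2-\varepsilon/2+o(1))L(m_i)$, which violates the bound. Therefore $P_i(G)\le\delta$ for every $i$. Since $\delta<1/2$, this contradicts equation (16) for large $T$. ∎
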